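# Diverging dissipation at the accuracy limit of a self-steering active particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimmer of fixed speed cannot be confined arbitrarily well against thermal noise. We determine how much it must dissipate in steering as its mean squared distance from a target approaches the smallest possible value. We consider an active Brownian particle in the plane, without flow and at fixed Péclet number Pe, driven by a torque that depends on its position and heading. Let $\Delta$ be the excess of the mean squared distance over its floor. At a point target, the minimal dissipation diverges as $K/\Delta$, and we obtain the constant $K$ and a torque that attains it. If the torque is sinusoidal with spatially uniform strength, as in the model of Cocconi, Mahault and Piro, the minimum over all steering policies diverges instead as $(1+3/\mathrm{Pe})\Delta^{-1}\ln(1/\Delta)$. Their radial policy attains this law. It is thus asymptotically optimal in its class, yet modulating its strength in space improves it by an unbounded factor. For a straight target path and torques invariant along it, the minimal dissipation is of order $\Delta^{-3/2}$ in both classes.

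## 1. Introduction

Organisms and microscopic machines use feedback to hold fluctuating quantities near a set point. Their success is limited by the energy and the information available to them [1,2]. It is also limited by their actuators, since a bounded force or speed leaves a residual error that no controller can remove. A full account of the energetics of regulation should say what it costs to approach this error.

Stochastic thermodynamics relates the dissipation of a controller to the information it acquires [3]. It also bounds the cost of maintaining a distribution by the rate at which that distribution would relax without control [4,5]. Applied to the position of a swimmer, such bounds involve the Fisher information of its spatial density. This quantity stays bounded at fixed swimming speed, so it does not reveal whether the best accuracy has a finite price.

Cocconi, Mahault and Piro [6] studied this tradeoff for an active Brownian particle that aligns, with uniform strength $\tilde\kappa$, to a prescribed direction field called the steering policy. For weak alignment towards a point target, they found that the steering dissipation $\dot S_c$ and the mean squared distance $\sigma_r^2$ obey $\dot S_c\sigma_r^2=6D_{\rm eff}$, where $D_{\rm eff}=\frac12+\mathrm{Pe}^{-1}$. At strong alignment, their simulations show that $\sigma_r^2$ saturates while the product grows, and they left this regime open. Their later work [7] adds an internal sensor, whose cost in the fast-sensing limit is proportional to the mean squared gradient of the policy. It still obtains the spatial density from a gradient expansion. Other studies address pursuit without its energetics [8], localisation without feedback [9] and information-limited navigation speed [10]. To our knowledge, the high-accuracy end of the Pareto front has not been determined.

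Here we determine it for a particle in a quiescent fluid at fixed Pe, without a gradient expansion. At a point target we obtain the leading divergence with its exact constant, both for general torques and for the class considered in [6]. The two laws differ by a logarithm, which comes from the vortex that any accurate steering strategy creates in the mean heading. Along a straight path we obtain the divergence up to constants, and the two classes behave alike.

Three ideas are borrowed from other fields. The floor itself is an instance of classical bounded-velocity control [11]. The local balance between tracking error and effort is familiar from small-cost asymptotics in stochastic control [12]. The vortex estimate uses the ball construction of Sandier and Jerrard [13,14]. The main new step is a weighted entropy balance, which makes that construction applicable although the dissipation does not directly control a Ginzburg–Landau potential for the mean heading.

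Section 2 introduces the model and the floor. Sections 3 and 4 treat point targets and target paths, and Section 5 discusses the results. The longer proofs are given in the appendices.

## 2. Model setup

### 2.1. Active Brownian motion with a general steering torque

The particle swims in the plane at speed $w$, with translational and rotational diffusivities $D_t,D_\theta>0$. There is no external flow, and $\mathrm{Pe}=w^2/(D_tD_\theta)$ is fixed. The quantities $\dot S_c$, $\sigma^2$, $\Delta$ and $\tilde\kappa$ are expressed in the units of [6], namely length $w/D_\theta$ and time $1/D_\theta$. For the derivations we use length $D_t/w$ and time $D_t/w^2$. With $\epsilon=\mathrm{Pe}^{-1}$, the dynamics is then

$$\dot{\mathbf r}=\hat{\mathbf u}(\theta)+\sqrt2\,\boldsymbol\xi,\qquad \dot\theta=F(\mathbf r,\theta)+\sqrt{2\epsilon}\,\xi_\theta, \tag{1}$$

where $\hat{\mathbf u}=(\cos\theta,\sin\theta)$ and the noises are independent unit white noises. The generator is $L=\hat{\mathbf u}\cdot\nabla+\nabla^2+F\partial_\theta+\epsilon\partial_\theta^2$. The torques of [6], which we call *uniform-strength policies*, are

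$$F=-k\sin[\theta-\theta^*(\mathbf r)],\qquad k=\epsilon\tilde\kappa\ge0. \tag{2}$$

We allow any measurable $\theta^*$.

A measurable torque is *admissible* if it is locally bounded and the stationary Fokker–Planck equation $L^\dagger P=0$ has a probability solution with $\langle r^2\rangle+\langle F^2\rangle<\infty$. Brackets denote averages over $P$. We use three standard facts about nondegenerate constant diffusion with locally bounded drift [15,16]:

- A probability solution is continuous, positive and in $W^{1,p}_{\rm loc}$ for all finite $p$.
- Its Fisher information is finite if the drift is square integrable under it.
- If $U\ge0$ tends to infinity and $LU\le C-cU$ with $c>0$, there is a unique probability solution, and $\langle U\rangle\le C/c$.

Constants $C,c>0$ may depend on Pe and on auxiliary cutoffs, but never on the torque. We write $a\simeq b$ when $a/b\to1$.

*Entropy production –* Let $\nu=F-\epsilon\partial_\theta\ln P$ be the local mean angular velocity, and let $\mathbf s=\nabla\ln P$. The steering dissipation is the mean power of the torque in thermal units:

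$$S\equiv\epsilon^2\dot S_c=\langle F\nu\rangle=\langle F^2\rangle+\epsilon\langle\partial_\theta F\rangle. \tag{3}$$

We use the last form only for sinusoidal torques. For (2), it is Eq. (7) of [6]. Stationarity can be written as

$$\langle\hat{\mathbf u}\cdot\nabla f+\nabla^2f+\nu\,\partial_\theta f\rangle=0. \tag{4}$$

The stationary current is $(\hat{\mathbf u}-\mathbf s,\nu)P$. Test its vanishing divergence against a bounded truncation of $\ln P$ times a spatial cutoff. Remove the cutoff and then the truncation, as the finite Fisher information permits. This gives $\langle(\hat{\mathbf u}-\mathbf s)\cdot\mathbf s+\nu\,\partial_\theta\ln P\rangle=0$. Since $\langle\hat{\mathbf u}\cdot\mathbf s\rangle=0$,

$$S=\langle\nu^2\rangle+\epsilon\langle|\mathbf s|^2\rangle. \tag{5}$$

This is the bipartite entropy balance of [3], whose information flow is the second term.

### 2.2. The accuracy floor

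Place the target at the origin and use polar coordinates $(r,\phi)$. Let $\psi=\theta-\phi-\pi$ be the angle between the heading and the direction of the target, and define

$$z=1-\cos\psi,\qquad D(r)=\epsilon+r^{-2},\qquad\gamma(r)=r(r+3).$$

On functions of $(r,\psi)$,

$$L=\partial_r^2+\Big(\frac1r-\cos\psi\Big)\partial_r+\Big(F+\frac{\sin\psi}{r}\Big)\partial_\psi+D\,\partial_\psi^2. \tag{6}$$

Applying $\langle Lf\rangle=0$ to a radial function with $f'=b$ gives

$$\langle bz\rangle=\langle b-b'-b/r\rangle. \tag{7}$$

By truncation, this holds for locally Lipschitz $b$ with $b(0)=0$ and $|b|+|b'|\le C(1+r^2)$. The choice $b=\gamma$ yields

$$\delta\equiv\langle r^2\rangle-6=\langle\gamma z\rangle>0. \tag{8}$$

The floor of $\sigma_r^2$ is therefore at least $6\,\mathrm{Pe}^{-2}$, and Appendix A shows that this value is approached. We set

$$\Delta=\sigma_r^2-6\,\mathrm{Pe}^{-2}=\epsilon^2\delta,\qquad\text{so that}\qquad\dot S_c\Delta=S\delta .$$

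Let $\rho=\int P\,d\theta$ be the density and $\mathbf M=\int\hat{\mathbf u}P\,d\theta$ the polarisation.

**Lemma 1.** *The densities of all admissible torques are uniformly bounded and equicontinuous. If $\delta\to0$, then $\langle z\rangle\to0$, and $\rho\to\rho_0=e^{-r}/2\pi$ uniformly and in $L^1$.*

*Proof.* We have $\nabla^2\rho=\nabla\cdot\mathbf M$ and $|\mathbf M|\le\rho$. Hence $\rho=G*\rho-\nabla G*\mathbf M$, where $G$ is the kernel of $(1-\nabla^2)^{-1}$. Both $G$ and $\nabla G$ lie in $L^1\cap L^{3/2}$. Three applications of Young's inequality bound $\rho$ in $L^{3/2}$, $L^3$ and $L^\infty$. Continuity of translations in $L^1$ then gives equicontinuity.

By (8), $\langle z\rangle\le Ca^2+\delta/(3a)$ for every $a>0$. Thus $\langle z\rangle\to0$ and $\int|\mathbf M+\rho\hat{\mathbf r}|\le\sqrt{2\langle z\rangle}\to0$. Equicontinuity and the bounded second moment make the densities precompact, both uniformly and in $L^1$. Every limit is a probability solution of $\nabla\cdot(\nabla\rho+\rho\hat{\mathbf r})=0$, and so equals $\rho_0$. ∎

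Averages over $\rho_0$ are denoted by $\langle\cdot\rangle_0$. We will also use the following consequence of (6), for radial $b$:

$$L(bz)=bF\sin\psi+bD+zR_b,\qquad R_b=b''+\Big(\frac1r-\cos\psi\Big)b'+\Big(\frac{2-z}{r}-D\Big)b. \tag{9}$$

## 3. Localisation at a point target

### 3.1. A tradeoff valid at any accuracy

An inequality of the same form as the weak-alignment relation of [6] holds for all torques, once the mean squared distance is measured from its floor.

**Theorem 1.** *Every admissible torque satisfies*

$$\dot S_c\,\big(\sigma_r^2-6\,\mathrm{Pe}^{-2}\big)\ \ge\ \frac12+\frac{9}{8\,\mathrm{Pe}}\ >\ D_{\rm eff}. \tag{10}$$

*Proof.* Taking $f=\mathbf r\cdot\hat{\mathbf u}$ in (4) gives $1=-\langle\nu r\sin\psi\rangle$. Since $r^2\sin^2\psi\le2\gamma z$, the Cauchy–Schwarz inequality gives $2\delta\langle\nu^2\rangle\ge1$.

Next let $\mathbf X=\sqrt\gamma\,(\hat{\mathbf r}+\hat{\mathbf u})$, so that $\langle|\mathbf X|^2\rangle=2\delta$. Since $(\sqrt\gamma)'\ge1$, Eq. (7) with $b=\frac12\min(r,1)$ gives

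$$-\langle\mathbf s\cdot\mathbf X\rangle=\langle\nabla\cdot\mathbf X\rangle\ge\Big\langle bz+\sqrt{1+3/r}\Big\rangle=\Big\langle b-b'-\frac br+\sqrt{1+3/r}\Big\rangle\ge\frac32 .$$

The last step holds pointwise: the square root is at least $1+1/r$ for $r\ge1$, and at least $2+\frac34(1-r)$ for $r\le1$. Hence $2\delta\langle|\mathbf s|^2\rangle\ge9/4$, and (5) gives the claim. ∎

### 3.2. Optimal steering near the floor

Let $\dot S_{\rm all}(\Delta)$ be the infimum of $\dot S_c$ over admissible torques with $\sigma_r^2\le6\,\mathrm{Pe}^{-2}+\Delta$.

**Theorem 2.** *At fixed Pe, as $\Delta\to0$,*

$$\dot S_{\rm all}(\Delta)\simeq\frac{K}{\Delta},\qquad K=\frac12\left[\int_0^\infty e^{-r}\sqrt{\Big(1+\frac3r\Big)\Big(1+\frac{r^2}{\mathrm{Pe}}\Big)}\,dr\right]^2. \tag{11}$$

*This law is attained as $k\to\infty$ by the torque*

$$F=-k\,g_*(r)\sin\psi,\qquad g_*(r)=\sqrt{r(r+3)(1+\epsilon r^2)}. \tag{12}$$

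*Proof.* Note that $\gamma D/g_*=g_*/r^2$ and $\langle g_*/r^2\rangle_0=\sqrt{2K}$. Fix $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$, and put $b=\chi\gamma/g_*$. On the support of $\chi$, the average of $z$ is $O(\delta)$ by (8). Taking $f=bz$ in (4), and separately integrating by parts in $\phi$, we obtain

$$-\langle\nu b\sin\psi\rangle=\langle b/r^2\rangle+O(\delta),\qquad\langle s_\phi\,rb\sin\psi\rangle=\langle b\cos\psi\rangle=\langle b\rangle+O(\delta),$$

where $s_\phi$ is the azimuthal component of $\mathbf s$. Add $\epsilon$ times the second relation to the first. By (5) and Cauchy–Schwarz,

$$\langle bD\rangle-O(\delta)\le\sqrt{S\,\langle(1+\epsilon r^2)b^2\sin^2\psi\rangle}\le\sqrt{2S\delta}.$$

By Lemma 1, the left side tends to $\langle\chi g_*/r^2\rangle_0$. Letting $\chi\uparrow1$ proves $\liminf S\delta\ge K$. Appendix A shows that (12) has $k\delta\to\sqrt{K/2}$ and $S/k\to\sqrt{2K}$, which gives the matching upper bound. ∎

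The constant $K$ decreases with Pe, towards approximately $5.45$. The torque (12) always turns the swimmer towards the target, but its strength vanishes there as $\sqrt r$. Close to the target, the desired heading fluctuates rapidly and misalignment has little effect on (8), so precise tracking is wasteful.

### 3.3. Policies of uniform strength

Define $\dot S_{\rm unif}(\Delta)$ in the same way, restricting the infimum to admissible torques of the form (2). Both $k$ and $\theta^*$ are optimised, and no symmetry or smoothness is imposed.

**Theorem 3.** *At fixed Pe, as $\Delta\to0$,*

$$\dot S_{\rm unif}(\Delta)\simeq\Big(1+\frac3{\mathrm{Pe}}\Big)\frac{\ln(1/\Delta)}{\Delta}. \tag{13}$$

*This law is attained by the radial policy $\theta^*=\phi+\pi$ of [6]. As $\tilde\kappa\to\infty$, that policy satisfies*

$$\sigma_r^2-\frac6{\mathrm{Pe}^2}\simeq\frac{2+6/\mathrm{Pe}}{\mathrm{Pe}\,\tilde\kappa},\qquad\dot S_c\simeq\frac{\mathrm{Pe}}2\,\tilde\kappa\ln\tilde\kappa . \tag{14}$$

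*Proof.* Put $E=k\langle\sin^2(\theta-\theta^*)\rangle$, so that $S\ge k(E-\epsilon)$ by (3). Appendix B proves that every sequence of admissible uniform-strength policies with $\delta\to0$ obeys

$$\liminf k\delta\ge2+6\epsilon,\qquad\liminf\frac{E}{\ln(1/\delta)}\ge\frac12. \tag{15}$$

Their product gives the lower bound in (13). Appendix A proves that the radial policy has $k\delta\to2+6\epsilon$ and $S\le(\frac12+o(1))k\ln k$. Together these statements give (13) and (14). ∎

The first inequality in (15) says that accuracy requires strong alignment at ordinary distances from the target. A uniform-strength policy must then use the same strength inside the vortex of $\mathbf M$. The quantity $E$ controls the elastic energy of this vortex, which collects equal contributions from each logarithmic scale between $k^{-1/2}$ and $1$.

Equation (14) accounts for the saturation of the variance and the growth of $\dot S_c\sigma_r^2$ seen in Fig. 2 of [6]. Theorems 2 and 3 also show that $\dot S_{\rm unif}/\dot S_{\rm all}\to\infty$.

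## 4. Motion along a target path

Now take the target to be the line $y=0$. As in the flow-free case of [6], torques depend only on $(y,\theta)$. Admissibility refers to the stationary law of these two variables, with $y^2$ in place of $r^2$. Equations (3)–(5) are unchanged.

In this section and Appendix C, set $z=1+\operatorname{sgn}(y)\sin\theta$ and $\gamma=y^2+2|y|$. The test function $|y|^3/3+y^2$ gives

$$\delta\equiv\langle y^2\rangle-2=\langle\gamma z\rangle>0. \tag{16}$$

The proof of Lemma 1 carries over with $\rho_0=e^{-|y|}/2$. We define the two fronts as before, now with $\Delta=\sigma_y^2-2\,\mathrm{Pe}^{-2}$.

**Theorem 4.** *For a straight path and torques invariant along it, there are constants $c,C>0$ depending only on Pe such that, for all sufficiently small $\Delta$,*

$$c\,\Delta^{-3/2}\le\dot S_{\rm all}(\Delta)\le\dot S_{\rm unif}(\Delta)\le C\,\Delta^{-3/2}. \tag{17}$$

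*Proof.* Let $b$ be smooth, odd and supported in $[-1,1]$, with $b'(0)=1$. Equation (4) with $f=b(y/l)\sin\theta$ reads

$$l^{-2}\langle b''\sin\theta\rangle+l^{-1}\langle b'\sin^2\theta\rangle=-\langle\nu b\cos\theta\rangle .$$

Since $\rho$ is bounded, the second term is $O(1)$ and the right side is at most $C\sqrt{Sl}$.

In the first term, substitute $\sin\theta=\operatorname{sgn}(y)(z-1)$. The part containing $z$ is $O(\delta/l^3)$, because $|b''(t)|\le C|t|$. The other part is $(1+o(1))/l$ as $l,\delta\to0$, because $\rho\to\rho_0$ uniformly. Choose $l$ to be a large fixed multiple of $\sqrt\delta$. Then $1/(2l)\le C\sqrt{Sl}$, which proves the lower bound.

Appendix C constructs uniform-strength policies with $\delta\le C/k$ and $S\le Ck^{3/2}$, which proves the upper bound. ∎

The exponent has a simple interpretation. The swimmer must reverse its heading within a layer of width $l\sim\sqrt\delta$, which it crosses by diffusion in a time $l^2$. It therefore turns at a rate $l^{-2}$ during a fraction $l$ of the time, at a mean cost $l^{-3}$.

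## 5. Discussion and conclusion

We have determined how far the steering strategies of [6] can be improved in the limit of highest accuracy, without flow and at fixed Pe. At a point target, no change of the direction field improves the radial policy at leading order. Modulating the alignment strength removes a logarithmic factor, and no admissible torque improves on the result at leading order. Along a straight path the divergence is steeper, and uniform strength loses at most a constant factor.

The sharp constant in (17) remains open, as do the corrections to (11) and (13). These corrections matter in practice, because the advantage of modulation grows only logarithmically. We have also assumed that the torque responds to the exact instantaneous state. It would be interesting to learn how an explicit sensor [7] or an external flow changes these laws.

## Appendix A. Radial policies at strong alignment

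Let $F=-kg(r)\sin\psi$, where $g=1$ or $g=g_*$, and let $k$ be large. Throughout the appendices, $\beta$ is a fixed smooth step function, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

*A pointwise estimate –* For an integer $n\ge2$, Eq. (6) gives

$$Lz^n=nz^{n-1}\big[-(kg-1/r)z(2-z)+D(2n-1-nz)\big].$$

For large $k$ we have $1/r\le kg/2+D/16$ everywhere. The bracket is then at most $B-Dz/8$, where

$$B=-\tfrac12kg\,z(2-z)+D\big[2n-1-(n-\tfrac14)z\big]\le2nD .$$

If $B>0$, then $2-z>1/(2n)$, and hence $z<8n^2D/(kg)$. Therefore

$$Lz^n\le-\frac n8Dz^n+C_nD\Big(\frac D{kg}\Big)^p,\qquad0\le p\le n-1. \tag{A1}$$

*Existence of the steady state –* Let $W=\sqrt{1+r^2}+4\beta(r)z^2/\epsilon$. By (A1), $LW\le C$ everywhere. Outside a fixed disc,

$$LW\le z-1-z^2+O(1/r)+O(1/k)\le-\tfrac12 .$$

The first derivatives of $W$ are bounded, so $Le^{\lambda W}\le C-ce^{\lambda W}$ for a small fixed $\lambda>0$. The torque is thus admissible, with $\langle e^{\lambda r}\rangle\le C$ uniformly in $k$.

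Together with $\rho\le C$, this makes every function bounded by $C(r^{-a}+r^m)$, with $a<2$, uniformly integrable. It also justifies the test functions below. The most singular behaves as $r^{1/2}$ at the origin, and cutting it off at radius $r_0$ produces an error $O(r_0^{1/2})$.

*Large misalignments –* Since $r^3D=r+\epsilon r^3$, we can fix $n\ge3$ such that $9r+3r^2\le(n/8-1)r^3D$. Apply $\langle L(r^3z^n)\rangle=0$ and (A1) with $p=11/10$. This gives

$$\langle\gamma z^n\rangle\le C\langle r^3Dz^n\rangle\le Ck^{-11/10}\big\langle r^3D\,(D/g)^{11/10}\big\rangle=O(k^{-11/10}), \tag{A2}$$

because the last integrand is $O(r^{-7/4})$ at the origin.

*Accuracy –* Equation (9) gives

$$k\langle bg\sin^2\psi\rangle=\langle bD\rangle+\langle zR_b\rangle. \tag{A3}$$

For $b=\gamma/g$ and for $b=g_*$, we have $bD+|R_b|\le C(r^{-3/2}+r^2)$. Moreover, for every $\eta>0$,

$$\tfrac12\sin^2\psi\le z\le\tfrac12(1+\eta)\sin^2\psi+C_\eta z^n .$$

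Take $b=\gamma/g$. Then (8), (A2) and (A3) first give $\delta=O(1/k)$. Lemma 1 and uniform integrability next give $\langle zR_b\rangle\to0$ and $\langle bD\rangle\to\langle bD\rangle_0$. Hence

$$k\delta\to\tfrac12\langle\gamma D/g\rangle_0 .$$

This limit is $\sqrt{K/2}$ for $g=g_*$. For $g=1$ it is $2+6\epsilon$, since $\langle\gamma/r^2\rangle_0=4$ and $\langle\gamma\rangle_0=12$.

*Dissipation –* By (3), $S/k=k\langle g^2\sin^2\psi\rangle-\epsilon\langle g\cos\psi\rangle$. For $g=g_*$, Eq. (A3) with $b=g_*$ gives $S/k\to\langle g_*(D-\epsilon)\rangle_0=\sqrt{2K}$.

For $g=1$, take $b=\beta(\sqrt k\,r)$. The disc $r\le2/\sqrt k$ has probability $O(1/k)$. We have $R_b\le Ck$ inside it and $R_b\le2/r$ outside. Thus

$$S/k\le\langle bD\rangle+C\le2\pi\|\rho\|_\infty\ln\sqrt k+C=\big(\tfrac12+o(1)\big)\ln k .$$

## Appendix B. The lower bound at uniform strength

We prove (15) along an arbitrary sequence of admissible torques (2) with $\delta\to0$. Write $\alpha=\theta-\theta^*(\mathbf r)$ and $\hat{\mathbf u}^\perp=\partial_\theta\hat{\mathbf u}$. The field $\theta^*$ is never differentiated.

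### B.1. Moment estimates

The kernel of $(1-\nabla^2-\epsilon\partial_\theta^2)^{-1}$ and its gradient lie in $L^{4/3}$. Four applications of Young's inequality, as in Lemma 1, give

$$P\le C(1+k)^4. \tag{B1}$$

Since $F$ and $\partial_\theta F$ are bounded, elliptic regularity gives $P\in W^{2,p}(\mathbb R^2\times S^1)$ for $1<p<\infty$. This justifies the integrations by parts below.

Define

$$\mathsf T=\int\hat{\mathbf u}\hat{\mathbf u}P\,d\theta,\qquad\boldsymbol\tau=\int F\hat{\mathbf u}^\perp P\,d\theta,\qquad h=\int\sin^2\!\alpha\,P\,d\theta,$$

so that $E=k\int h$. The first angular moment of the Fokker–Planck equation is

$$\boldsymbol\tau=-\nabla^2\mathbf M+\nabla\cdot\mathsf T+\epsilon\mathbf M. \tag{B2}$$

Let $\alpha'$, $\hat{\mathbf u}'$ and $P'$ refer to a second angle $\theta'$ at the same position. Then

$$\mathbf M\cdot\boldsymbol\tau=k\iint\sin\alpha\,\sin(\alpha-\alpha')\,PP'\,d\theta\,d\theta' .$$

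We need three pointwise bounds:

$$\mathbf M\cdot\boldsymbol\tau\le k(\rho^2-|\mathbf M|^2),\qquad\mathbf M\cdot\boldsymbol\tau\le k\rho h,\qquad\iint|F\sin(\theta-\theta')|PP'\le2k\rho h. \tag{B3}$$

For the first, symmetrise the double integral, and note that both $|\sin\alpha-\sin\alpha'|$ and $|\sin(\alpha-\alpha')|$ are at most $|\hat{\mathbf u}-\hat{\mathbf u}'|$. The third follows from $|\sin(\alpha-\alpha')|\le|\sin\alpha|+|\sin\alpha'|$.

For the second, abbreviate $\mathrm s=\sin\alpha$ and $\mathrm c=\cos\alpha$, and let a bar denote the average at fixed position. Then $\mathbf M\cdot\boldsymbol\tau=k\rho^2(\overline{\mathrm s^2}\,\bar{\mathrm c}-\overline{\mathrm{sc}}\,\bar{\mathrm s})$, and

$$-\overline{\mathrm{sc}}\,\bar{\mathrm s}=\bar{\mathrm s}\,\overline{\mathrm s(1-\mathrm c)}-\bar{\mathrm s}^2\le\tfrac14\Big(\overline{\mathrm s(1-\mathrm c)}\Big)^2\le\tfrac12\overline{\mathrm s^2}\,(1-\bar{\mathrm c}).$$

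Thus $\mathbf M\cdot\boldsymbol\tau\le k\rho h(1+\bar{\mathrm c})/2\le k\rho h$.

Testing (B2) against $\mathbf M$, and using $\|\mathsf T\|_2\le C$, now gives

$$\int|\nabla\mathbf M|^2\le\|\rho\|_\infty E+C\sqrt{1+E}. \tag{B4}$$

### B.2. The necessary alignment strength

We may restrict to a subsequence on which $k\delta$ is bounded. Fix $\chi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\chi^2\rho_0\le\gamma$. Since $\rho^2-|\mathbf M|^2\le2\rho\int zP\,d\theta$, Eqs. (B2) and (B3) and Lemma 1 give

$$\int\Big[|\nabla(\chi\mathbf M)|^2+(\epsilon\chi^2-|\nabla\chi|^2)|\mathbf M|^2-\mathsf T:\nabla(\chi^2\mathbf M)\Big]=\int\chi^2\,\mathbf M\cdot\boldsymbol\tau\le(2+o(1))k\delta .$$

It follows that $\chi\mathbf M$ is bounded in $H^1$. By Lemma 1, $\mathbf M\to\mathbf M_0=-\rho_0\hat{\mathbf r}$ and $\mathsf T\to\mathsf T_0=\rho_0\hat{\mathbf r}\hat{\mathbf r}$ in $L^2$. Direct differentiation shows that, away from the origin,

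$$-\nabla^2\mathbf M_0+\nabla\cdot\mathsf T_0+\epsilon\mathbf M_0=D\,\mathbf M_0 .$$

Weak lower semicontinuity therefore yields $\liminf2k\delta\ge\int\chi^2\rho_0^2D$. Letting $\chi^2\rho_0\uparrow\gamma$ proves the first inequality in (15).

For the second inequality, we may discard the terms of the sequence with $E>\ln(1/\delta)$. Put $\Lambda=\ln k$. Since eventually $k\ge1/\delta$, we have

$$E\le\Lambda,\qquad\delta(1+E)\to0,\qquad\int|\nabla\mathbf M|^2\le C(1+E)\le C\Lambda. \tag{B5}$$

### B.3. A weighted entropy balance

A small value of $h$ does not force $|\mathbf M|$ to be close to $\rho$, since the headings may be shared between $\theta^*$ and $\theta^*+\pi$. We must exclude the possibility that such mixtures provide a wide, inexpensive vortex core. The torque compresses one of the two populations at the rate at which it expands the other. We therefore use a weight that counts them equally:

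$$\omega(\mathbf r,\theta)=\rho-\mathbf M\cdot\hat{\mathbf u}=\int(1-\hat{\mathbf u}\cdot\hat{\mathbf u}')P'\,d\theta'\ \ge\ \rho-|\mathbf M| .$$

**Lemma 2.** *Under (B5),*

$$I\equiv\int\omega\,\frac{|\nabla P|^2}{P+1/k}\,d\mathbf r\,d\theta\le C\Lambda^2 .$$

*Proof.* Let $N=\int_0^P\ln(1+kt)\,dt$. By (B1), $0\le N\le C\Lambda P$ and $|\nabla N|\le C\Lambda|\nabla P|$. The chain rule gives

$$L^\dagger N=\frac{|\nabla P|^2+\epsilon|\partial_\theta P|^2}{P+1/k}+\Big[P-\frac{\ln(1+kP)}k\Big]\partial_\theta F .$$

Multiply by $\omega$ and integrate. Since $\partial_\theta F=-k\cos\alpha$ and $\int\omega=2\pi$,

$$I\le\int NL\omega+k\int\omega P\cos\alpha+C\Lambda .$$

The middle term is small because of the choice of weight. At each position,

$$k\int\omega P\cos\alpha\,d\theta=k\rho^2\big(\bar{\mathrm c}-\overline{\mathrm c^2}\,\bar{\mathrm c}-\overline{\mathrm{sc}}\,\bar{\mathrm s}\big)=\mathbf M\cdot\boldsymbol\tau\le k\rho h,$$

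so its spatial integral is at most $CE$.

For the first term, (B2) and $\nabla^2\rho=\nabla\cdot\mathbf M$ give

$$L\omega=\nabla\cdot\boldsymbol\zeta+\hat{\mathbf u}\cdot\boldsymbol\tau-F\,\mathbf M\cdot\hat{\mathbf u}^\perp,\qquad\boldsymbol\zeta=\int(\hat{\mathbf u}+\hat{\mathbf u}')(1-\hat{\mathbf u}\cdot\hat{\mathbf u}')P'\,d\theta' .$$

By the third bound in (B3), the last two terms of $L\omega$ contribute at most $C\Lambda E$ to $\int NL\omega$. Since $|\boldsymbol\zeta|\le2\omega$ and $\int\omega(P+1/k)\le C$, the divergence contributes at most $C\Lambda\int\omega|\nabla P|\le C\Lambda\sqrt I$. Hence $I\le C\Lambda\sqrt I+C\Lambda^2$. As $I$ is finite, the claim follows. ∎

### B.4. The energy of the vortex

Fix $0<\eta<1/2$ and put $m=(1-\eta)/2\pi$. By Lemma 1, there is a fixed disc $B_R$ about the origin on which, eventually, $\rho\ge m+c$. Let $\tilde{\mathbf M}$ be the nearest-point projection of $\mathbf M$ onto the disc of radius $m$, and let $j=\det\nabla\tilde{\mathbf M}$. Almost everywhere, $j$ equals $\det\nabla\mathbf M$ where $|\mathbf M|<m$ and vanishes elsewhere. In particular, $\int|j|\le C\Lambda$.

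*The total Jacobian –* Fix a smooth radial function $0\le\chi\le1$, supported in $B_R$ and equal to $1$ near the origin. Integration by parts gives

$$\int\chi j=-\frac12\iint\frac{d\chi}{dr}\;\tilde{\mathbf M}\times\partial_\phi\tilde{\mathbf M}\;dr\,d\phi .$$

Write $\tilde{\mathbf M}=-m\hat{\mathbf r}+\mathbf e$. The projection is 1-Lipschitz, so in $B_R$

$$|\mathbf e|^2\le|\mathbf M+\rho\hat{\mathbf r}|^2\le2\rho\int zP\,d\theta .$$

Thus $\mathbf e$ has $L^2$ norm $O(\sqrt\delta)$ on the support of $\nabla\chi$. On each circle,

$$\oint\tilde{\mathbf M}\times\partial_\phi\tilde{\mathbf M}\,d\phi=2\pi m^2+\oint\mathbf e\times\partial_\phi(\tilde{\mathbf M}-m\hat{\mathbf r})\,d\phi .$$

Using (B5), we conclude that

$$\int\chi j=\pi m^2+O\big(\sqrt{\delta(1+E)}\big)=\pi m^2+o(1). \tag{B6}$$

*The Jacobian is carried by large gradients –* At each position, resolve $\partial_i\mathbf M$ along and across the direction $\theta^*$. This gives

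$$|\det\nabla\mathbf M|\le|\nabla\mathbf M|\,\Big|\int\sin\alpha\,\nabla P\,d\theta\Big| .$$

On $\Omega=B_R\cap\{|\mathbf M|<m\}$ we have $\omega\ge c$. Cauchy–Schwarz and Lemma 2 therefore give

$$\int_\Omega\Big|\int\sin\alpha\,\nabla P\,d\theta\Big|\,d\mathbf r\le C\sqrt I\,\Big[\int_{B_R\times S^1}\sin^2\!\alpha\,(P+1/k)\Big]^{1/2}\le C\Lambda^{3/2}k^{-1/2}.$$

With $Z=\{|\nabla\mathbf M|>\sqrt k/\Lambda^2\}$, it follows that

$$\int_{B_R\setminus Z}|j|\le C\Lambda^{-1/2}. \tag{B7}$$

*Large gradients occupy small discs –* Measure lengths in units of $k^{-1/2}$ around any point. For a fixed smooth $f(\theta)$, the moment $Q_f=\int fP\,d\theta$ is uniformly bounded by Lemma 1. In the rescaled variables it satisfies

$$\nabla^2Q_f=k^{-1/2}\,\nabla\cdot Q_{f\hat{\mathbf u}}+O(1).$$

Interior elliptic estimates bound every such moment in $W^{1,4}$ on fixed discs. A second application bounds it in $W^{2,4}$, and hence in $C^{1,1/2}$.

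Apply this to $\mathbf M$ and return to the original variables. Around each point of $Z$, we have $|\nabla\mathbf M|\ge\sqrt k/(2\Lambda^2)$ on a disc of radius $c\Lambda^{-4}k^{-1/2}$. This disc contributes at least $c\Lambda^{-12}$ to $\int|\nabla\mathbf M|^2$. By (B5), a maximal $k^{-1/2}$-separated subset of $Z$ has at most $C\Lambda^{13}$ points. So $Z$ is covered by finitely many closed discs whose radii sum to at most $C\Lambda^{13}k^{-1/2}$. By (B6) and (B7), $Z$ is eventually nonempty.

*Growing the discs –* We now use the construction of [13,14]. Whenever two discs meet, replace them by one disc that contains both and whose radius is the sum of theirs. Between mergers, dilate each disc $B$ about its centre at the rate $dr_B/dt=r_B$. The sum of the radii grows as $e^t$, and reaches $k^{-\eta}$ at a time

$$t_*\ge\big(\tfrac12-\eta-o(1)\big)\Lambda .$$

For $t\le t_*$, the discs are disjoint and cover $Z$. Replacing $\chi$ on each disc by its value at the centre changes $\int\chi j$ by $O(k^{-\eta}\Lambda)$. Equations (B6) and (B7) thus give, uniformly in $t$,

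$$\sum_B\Big|\int_Bj\Big|\ge\pi m^2-o(1).$$

For each disc, Stokes' theorem and Wirtinger's inequality give

$$2\Big|\int_Bj\Big|=\Big|\oint_{\partial B}\tilde{\mathbf M}\times d\tilde{\mathbf M}\Big|\le r_B\oint_{\partial B}|\nabla\mathbf M|^2 .$$

The right side is the rate at which the growing disc sweeps up $\int|\nabla\mathbf M|^2$. The swept annuli are disjoint, so summing over discs and integrating over time gives

$$\int|\nabla\mathbf M|^2\ge\big(2\pi m^2-o(1)\big)\,t_* .$$

Finally, use (B4) with $\|\rho\|_\infty\to1/2\pi$. We obtain $\liminf E/\Lambda\ge(1-\eta)^2(\frac12-\eta)$. Since $\eta$ is arbitrary and $\Lambda\ge\ln(1/\delta)$, the second inequality in (15) follows.

## Appendix C. An aligning policy for the target path

Set $Y=\sqrt k\,y$ and $\theta^*(y)=\vartheta(Y)$, where $\vartheta$ is a fixed smooth odd function with $\vartheta(Y)=-\pi/2+Y^{-2}$ for $Y\ge1$. This is a smoothed relative of the adaptive aligning policy studied in [6], with width $k^{-1/2}$. We work on $y>0$ and extend test functions by the symmetry $(y,\theta)\to(-y,-\theta)$.

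Write $\alpha=\theta-\theta^*$, $a=1-\cos\alpha$ and $x=1+\cos\alpha$. For $Y\ge2$, define

$$q=\partial_y\theta^*=-2\sqrt k\,Y^{-3},\qquad D=\epsilon+q^2,\qquad\mu=D/k,\qquad H=\ln\frac{2+\mu}{x+\mu}.$$

For large $k$ we have $\mu\le1/2$. In the variables $(y,\alpha)$,

$$L=\big[-k\sin\alpha\,\partial_\alpha+D\partial_\alpha^2\big]+\sin\theta\,(\partial_y-q\partial_\alpha)+\partial_y^2-2q\,\partial_y\partial_\alpha-q'\partial_\alpha .$$

*A pointwise estimate –* The bracket applied to $H$ gives

$$k\,\frac{-x(2-x)(x+\mu)+\mu(x+\mu x-\mu)}{(x+\mu)^2}\le-\frac{ka}8+2D .$$

Indeed, for $x\le1/2$ the numerator is at most $-(x+\mu)^2/4$. For $x\ge1/2$, its two terms contribute at most $-ka/2$ and $2D$.

To bound the other terms, we use $y|q'|=3|q|$ and $y|\mu'|+y^2|\mu''|\le C\mu$. Treating $a\le1$ and $a\ge1$ separately, we find

$$H\le Ca\ln Y,\qquad y|H_y|+y^2|H_{yy}|\le Ca,$$

$$y|H_{y\alpha}|\le C|H_\alpha|,\qquad|qH_\alpha|\le C\big(\sqrt{Da}+a\sqrt k\big).$$

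For $n=0,1,2$, the remaining terms of $y^{-n}L(y^nH)$ are therefore bounded by

$$C(1+1/y)\big(\sqrt{Da}+a\sqrt k\big)\le C\big(k^{-1/2}+Y^{-1}\big)(D+ka).$$

Hence there is a fixed $Y_0\ge2$ such that, for large $k$,

$$L(y^nH)\le y^n\Big(-\frac{ka}{16}+3D\Big)\qquad\text{when }Y\ge Y_0. \tag{C1}$$

*Existence of the steady state –* Everywhere,

$$z\le2a+C\min(1,Y^{-4}). \tag{C2}$$

Let $W=\sqrt{1+y^2}+32\beta(|y|)H/k$. Its first derivatives are bounded uniformly in $k$. By (C1) and (C2), $LW\le C$ everywhere and $LW\le-1/2$ outside a fixed interval. As in Appendix A, the policy is admissible and has a uniformly bounded exponential moment.

*Accuracy and dissipation –* Apply $\langle Lf\rangle=0$ to $f=\beta(|Y|/Y_0)|y|^nH$. The layer $|Y|\le2Y_0$ has probability $O(k^{-1/2})$, and within it $|Lf|+k|y|^na\le Ck^{1-n/2}$. Outside it we use (C1) and the boundedness of $\rho$. The result is

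$$k\langle|y|^na\rangle\le C\big(1+k^{(1-n)/2}\big),\qquad n=0,1,2 .$$

The case $n=0$ and Eq. (3) give $S\le2k^2\langle a\rangle+\epsilon k\le Ck^{3/2}$. The cases $n=1,2$, together with (16) and (C2), give

$$\delta\le2\langle\gamma a\rangle+C\langle\gamma\min(1,Y^{-4})\rangle\le C/k .$$

This completes the proof of Theorem 4.
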